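# Volume-Sampled CP-ALS Accumulates Worst-Case Error as $(\log T)^{1-2/N+o(1)}$ at Small Residual

Claude

*Autonomous unpublished manuscript*

## Abstract

Khatri-Rao volume sampling (KRVS) makes each update of alternating least squares (ALS) for CP decomposition unbiased and nearly optimal. This work asks how far that guarantee extends from one update to $T$ sweeps on a tensor with $N\ge3$ modes. The run starts at a fixed point of exact ALS with factors of full column rank, and the residual tends to zero with $T$ fixed. In this regime, for sample sizes $K$ above a stated threshold, the relative excess loss is $O(R^{N-1}(\log T)^{1-2/N+\eta}/K)$ for every $\eta>0$, whatever the conditioning of the rank $R$ decomposition. The exponent $1-2/N$ cannot be lowered: it is attained on tensors of rank $O(\log^5T)$, by runs that start at the unique global optimum. Unbiased errors therefore do accumulate, and no sample size $O(R^{N-1}\log R)$ keeps the expected loss within a constant factor of optimal for all ranks and run lengths. For three-way tensors the growth is $(\log T)^{1/3+o(1)}$.

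## 1 Introduction

The CP decomposition writes a tensor with $N$ modes as a sum of $R$ rank-one terms (Kolda & Bader, 2009). It is usually computed by ALS, which visits the modes in cyclic order and solves a Khatri-Rao product regression for each. These regressions are very tall, so fast implementations solve them on a sample of $K$ rows.

Anonymous (n.d.) proposed CP-KRVS, which selects the rows by volume-rescaled sampling. Each update is then an unbiased estimate of the exact one. Theorem 10 of that paper states that one update has relative error $1+\epsilon$, with probability $1-\delta$, when

$$K\ge R^{N-1}\max\{C\log(R/\delta),\,1/(\epsilon\delta)\}.\tag{1}$$

A decomposition takes many updates, and compounding a per-update bound makes $K$ grow at least linearly in the number of sweeps $T$. Unbiasedness suggests that this is unnecessary, since errors of mean zero do not reinforce one another and later updates damp them. One may therefore hope that (1) suffices for an entire run.

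This work shows that the hope fails by a slowly growing factor, and finds the exponent of that factor. Write $\alpha=1-2/N$. The results concern runs started at a fixed point of exact ALS with full-rank factors, in the limit of small residual (Definition 2).

1. **Lower bound.** For every large $T$ there is a tensor of rank $O(\log^5T)$, perturbed by a small residual, on which CP-KRVS moves away from the unique global optimum. For every $K\ge R^{N-1}$, its expected relative excess loss after $T$ sweeps is $\Omega(R^{N-1}(\log T)^{\alpha}/K)$. For somewhat larger $K$ the bound also holds with constant probability (Theorem 6).
2. **Upper bound with the same exponent.** For every $\eta>0$, a sample size $O(R^{N-1}(\log 2R+(\log T)^{\alpha+\eta}/(\epsilon\delta)))$ gives relative error $1+\epsilon$ after $T$ sweeps with probability $1-\delta$ (Theorem 2). Both bounds hold with $R$ in place of $R^{N-1}$ if the sampler uses exact leverage scores.
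3. **Cyclic projections.** Let $M$ be a product of orthogonal projections onto the complements of $N$ subspaces, and let $\xi$ be a unit vector in the last subspace. The worst case of $\sum_{k<T}\|M^k\xi\|^2$ is $(\log T)^{\alpha+o(1)}$ (Propositions 5 and 8).

Section 2 gives the background and Section 3 discusses earlier work. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2 Background

**Notations:** Throughout, $N\ge3$, $\alpha=1-2/N$, $\beta=\alpha/2$ and $\gamma=\pi\beta=\pi/2-\pi/N$. Positive constants $c,C$ may change between occurrences. They depend only on $N$, and on $\eta$ where it appears. Vectors and tensors carry the Euclidean norm, and linear maps the operator norm. The tensor with CP factors $A=(A^{(1)},\dots,A^{(N)})$ is $[\![A]\!]$, and $\odot$ is the Khatri-Rao product. A mode $n$ slice is a row of the mode $n$ matricization.

**Definition 1 (Volume-rescaled sampling).** Let $X$ have full column rank $R$, let $P=XX^\dagger$, and let $\ell_i=P_{ii}$ be the leverage scores. Let $q$ be a distribution on the rows with $\ell_i\le\mu q_i$ for all $i$. For a tuple $\omega$ of $K\ge R$ indices, let $S_\omega$ have rows $e_{\omega_k}^{\mathrm T}/\sqrt{q_{\omega_k}}$. Draw $\omega$ with probability proportional to $\det(X^{\mathrm T}S_\omega^{\mathrm T}S_\omega X)\prod_kq_{\omega_k}$. The sampled fit of a response $y$ is $\hat Py$, where $\hat P=X(S_\omega X)^\dagger S_\omega$.

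**Fact 1** (Dereziński et al., 2018; 2022). *The fit is unbiased: $\mathbb E\hat P=P$. Up to order, $\omega$ consists of $K-R$ independent draws from $q$ and an independent set $S$ of $R$ rows. This set satisfies $\Pr[S'\subseteq S]=\det P_{S'}$ for every $S'$, where $P_{S'}$ is the principal submatrix.*

### 2.1 Review of CP-KRVS

A sweep updates modes $1,\dots,N$ in this order. The mode $n$ update draws a fresh sample for the design $X_n=\odot_{m\ne n}A^{(m)}$ and fits every mode $n$ slice of the data on it.

CP-KRVS takes $q$ to be the product of the normalized leverage scores of the factors, so that $\mu=R^{N-1}$ (Cheng et al., 2016). All results below also cover $q_i=\ell_i/R$, with $\mu=R$.

**Remark 1.** Definition 1 is the law in Equation (19) of Anonymous (n.d.), on which the unbiasedness claim rests. Algorithm 2 there is meant to sample this law, but its acceptance parameter can exceed one. This happens for identity factors when a pool of $B$ draws contains each nonzero row more than $B/\mu$ times. Here CP-KRVS always refers to the intended law, which can be sampled exactly through Fact 1.

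### 2.2 The small-residual regime

Let $U_n$ be the space of tensors whose mode $n$ slices lie in the column space of $X_n$. Let $P_n$ be the orthogonal projector onto $U_n$, and put
$$Q_n=I-P_n,\qquad M=Q_N\cdots Q_1.$$
Subscripts of $U,P,Q$ are read modulo $N$.

**Definition 2 (Instance).** An instance consists of factors $A$, each of full column rank $R$, and a unit tensor $\mathcal E$ orthogonal to every $U_n$. For $\sigma>0$ the data tensor is $\mathcal Y=[\![A]\!]+\sigma\mathcal E$. Exact ALS started at $A$ stays there, with loss $\sigma^2$. If $\mathcal X_t$ is the tensor after $t$ updates of CP-KRVS started at $A$, the relative excess loss after $T$ sweeps is
$$e_T(\sigma)=\|\mathcal Y-\mathcal X_{NT}\|^2/\sigma^2-1.$$

Let $\hat P_1,\hat P_2,\dots$ be independent sampled fits at the fixed factors $A$, with $\hat P_t$ acting on the slices of mode $t$ modulo $N$. Define
$$r_0=\mathcal E,\qquad r_t=(I-\hat P_t)r_{t-1},\qquad \rho_t=r_t-\mathcal E,\qquad\Delta_T=\mathbb E\|\rho_{NT}\|^2.$$

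**Lemma 1.** *As $\sigma\to0$, $e_T(\sigma)$ converges in distribution to $\|\rho_{NT}\|^2$, and $\liminf\mathbb E\,e_T(\sigma)\ge\Delta_T$.*

*Proof.* Fix $NT$ index tuples that have positive probability at $A$. Near $A$, their probabilities and sampled fits are continuous in the factors. The current tensor lies in the current space $U_n$, so an update multiplies $\mathcal Y-\mathcal X_{t-1}$ by the identity minus the current sampled fit. By induction, along these tuples the factors are $A+O(\sigma)$ and $(\mathcal Y-\mathcal X_t)/\sigma\to r_t$.

There are finitely many such sequences, and their limiting probabilities sum to one. Since $\rho_t\in\sum_nU_n$, we have $\|r_t\|^2=1+\|\rho_t\|^2$. The last claim is Fatou's lemma. □

## 3 Related Works

**Sampled ALS:** The guarantees of Cheng et al. (2016), Larsen & Kolda (2022), Malik (2022) and Bharadwaj et al. (2023) concern a single regression. Convergence of entire runs has been studied for modified methods, with proximal regularization and varying sketch sizes (Gittens et al., 2020), or with regularization and step sizes (Cao et al., 2020). Loizou & Richtárik (2019) analyze inexact randomized projection methods, with rates that depend on a smallest nonzero eigenvalue.

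**Cyclic projections:** The closest result is due to Reich & Zalas (2023). Building on Badea & Seifert (2016), and answering a question of Borodin & Kopecká (2020), they prove $\|M^kP_n\|=O(k^{-1/2})$ and show that the power is optimal. Summation gives $\sum_{k<T}\|M^k\xi\|^2=O(\log T)$ for a unit vector $\xi\in U_N$. This does not decide whether the sum is bounded.

**Sources of the techniques:** Boundedness of this sum is a discrete relative of the square root problem of Kato (1961). The use of a Hilbert-type matrix with geometrically spaced scales follows the counterexample of McIntosh (1972). Power growth for Toeplitz matrices with a jump in the symbol is classical (Böttcher & Silbermann, 1999), and the angle $\pi/N$ is familiar from cyclic monotonicity (Asplund, 1970). The upper bound uses analytic interpolation (Stein, 1956). The passage from subspaces to tensors uses the secret sharing code of Cleve et al. (1999).

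**Comparison with this work:** Table 1 lists the factor that multiplies $\mu/K$ in the excess loss $\Delta_T$.

| Approach | Type of bound | Factor |
|---|---|---|
| Compounding a per-update bound | Upper | $T$ |
| Summing the rate of Reich & Zalas (2023) | Upper | $\log T$ |
| Theorem 2 (**this work**) | Upper | $(\log T)^{1-2/N+\eta}$ |
| Theorem 6 (**this work**) | Lower | $(\log T)^{1-2/N}$ |

Table 1: Worst-case growth at small residual, for sufficiently large $K$. The second row results from inserting the cited rate into Section 4.3.

## 4 Accuracy of CP-KRVS over Many Sweeps

**Theorem 2 (Upper bound).** *For every $\eta>0$ there is a constant $C$ such that the following holds for every instance and every $T\ge2$. If $K\ge C\mu(\log2\mu+(\log T)^{\alpha+\eta})$, then*
$$\Delta_T\le C\,\frac{\mu}{K}\,(\log T)^{\alpha+\eta}.$$
*In particular, if $\epsilon,\delta\in(0,1)$ and $K\ge C\mu(\log2\mu+(\log T)^{\alpha+\eta}/(\epsilon\delta))$, then $\limsup_{\sigma\to0}\Pr[e_T(\sigma)>\epsilon]\le\delta$.*

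The proof bounds the error made by one update, and then the total contribution of that error to later sweeps.

### 4.1 Variance of one update

The next lemma adapts the expected loss bound of Dereziński et al. (2022) to general $\mu$.

**Lemma 3.** *If $K\ge C\mu\log2\mu$, then $\mathbb E\|(\hat P-P)y\|^2\le C(\mu/K)\|y\|^2$ for all $y$.*

*Proof.* We may assume that $X$ has orthonormal columns, with rows $u_i$, and that $Py=0$ and $\|y\|=1$. Note that $R\le\mu$. Then $\|\hat Py\|=\|G^{-1}\sum_kf_{\omega_k}\|$, where
$$f_i=u_iy_i/q_i,\qquad G=\sum_ku_{\omega_k}u_{\omega_k}^{\mathrm T}/q_{\omega_k}.$$

Split the sample as in Fact 1. Call it good if the independent draws alone contribute at least $(K/8)I$ to $G$. By the matrix Chernoff bound (Tropp, 2012), $k$ such draws contribute at least $(k/2)I$ except with probability $Re^{-k/(8\mu)}$. The probability of a bad sample is therefore at most $K^{-2}$, even conditionally on any one draw.

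Since the matrix $(P_{ij}^2)$ is positive semidefinite,
$$\mathbb E\Big\|\sum_{i\in S}f_i\Big\|^2=\sum_i\ell_i\|f_i\|^2+\Big\|\sum_i\ell_if_i\Big\|^2-\sum_{i,j}P_{ij}^2\langle f_i,f_j\rangle\le2\mu^2.$$
Each independent draw of $f$ has mean zero and second moment at most $\mu$. Good samples thus contribute at most $64(K\mu+2\mu^2)/K^2\le C\mu/K$.

For bad samples, use $\|\hat Py\|^2\le\tau\sum_ky_{\omega_k}^2/q_{\omega_k}$, where
$$\tau=\operatorname{tr}\Big(\sum_{i\in S}u_iu_i^{\mathrm T}/q_i\Big)^{-1}=\sum_{i\in S}q_i\frac{\det P_{S\setminus i}}{\det P_S}.$$
The principal minors of $P$ of order $R-1$ sum to $R$, and those containing $j$ sum to $(R-1)\ell_j$. Hence
$$\mathbb E\tau\le R,\qquad\mathbb E\Big[\tau\sum_{j\in S}y_j^2/q_j\Big]\le R+(R-1)\mu.$$
Badness is independent of $S$, so bad samples contribute at most $K^{-2}(RK+2\mu^2)\le C\mu/K$. □

### 4.2 Propagation of one error

In this subsection, $U_1,\dots,U_N$ are arbitrary subspaces of a finite-dimensional Euclidean space, complexified when needed. The following is the standard Gauss-Seidel form of a sweep.

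**Lemma 4.** *Let $J=[J^{(1)}\cdots J^{(N)}]$, where $J^{(n)}$ is injective with range $U_n$. Let $H=J^*J$, and let $B$ be its block lower triangular part, including the diagonal. For $|1+s|>1$,*
$$\sum_{k\ge0}(1+s)^{-k-1}M^kJx=J(sB+H)^{-1}Bx.\tag{2}$$

*Proof.* A sweep maps $r$ to $r-Jw$, and its $N$ normal equations read $Bw=J^*r$. Thus $M=I-JB^{-1}J^*$ and $MJ=J(I-B^{-1}H)$. Every eigenvalue of $I-B^{-1}H$ is either $1$ or an eigenvalue of the contraction $M$. The Neumann series therefore converges and gives (2). □

**Proposition 5.** *For $\eta>0$, $T\ge2$ and $\xi\in U_N$,*
$$\sum_{k<T}\|M^k\xi\|^2\le C(\log T)^{\alpha+\eta}\|\xi\|^2.$$

*Proof.* Assume $\|\xi\|=1$ and $\alpha+\eta<1$. Put $b=1/(\alpha+\eta)$, so that $b>1$ and $b\gamma<\pi/2$. Take $Jx=\sum_nx_n$ on $U_1\oplus\dots\oplus U_N$. Then
$$\langle Bx,y\rangle=\mathfrak b(x,y):=\sum_{m\le n}\langle x_m,y_n\rangle,\qquad\operatorname{Re}\mathfrak b(x,x)=\tfrac12(\|x\|^2+\|Jx\|^2).$$
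The vector $x^0=(0,\dots,0,\xi)$ satisfies $Jx^0=\xi$ and $Bx^0=x^0$. Let $s=e^{1/T+\mathrm i\varphi}-1$ for $|\varphi|\le\pi$. By (2) and Parseval's identity,
$$\sum_{k<T}\|M^k\xi\|^2\le C\int_{-\pi}^{\pi}\|J(sB+H)^{-1}x^0\|^2\,d\varphi.\tag{3}$$

On this circle, $|s|\ge c(|\varphi|+1/T)$ and $\operatorname{Re}(1/s)>-1/2$. The second inequality gives $\|(sB+H)^{-1}\|\le2/|s|$. It therefore suffices to integrate over $\Gamma=\{\varphi:|s|\le s_0\}$ for a small constant $s_0$. Since $\operatorname{Re}s>-|s|^2/2$, we can choose $s_0$ so that $|\arg s|+b\gamma\le\pi-c$ on $\Gamma$.

Write $\|x\|_s^2=|s|\|x\|^2+\|Jx\|^2$. Suppose that $D$ is normal, with eigenvalues of modulus at least $a\in(0,1]$ and argument in $[-b\gamma,b\gamma]$. Then $s\langle Dx,x\rangle$ makes an angle at least $c$ with the negative real axis. On $\Gamma$ this gives
$$|\langle(sD+H)x,x\rangle|\ge ca\|x\|_s^2,\qquad\|(sD+H)^{-1}x^0\|_s\le\frac{C}{a\sqrt{|s|}}.\tag{4}$$

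*Step 1: a sector.* Suppose that $\sum_nx_n=0$, with the $x_n$ anywhere in the ambient space. The partial sums $p_n$ are $N$-periodic, and the unitary discrete Fourier transform gives
$$\mathfrak b(x,x)=\sum_n\langle p_n,p_n-p_{n-1}\rangle=\sum_k(1-e^{2\pi\mathrm ik/N})\|\hat p_k\|^2.$$
Every coefficient lies in the sector $|\arg|\le\gamma$, and hence so does $\mathfrak b(x,x)$.

For general $x$, put $\bar x_n=x_n-Jx/N$ and define $\tilde B$ by
$$\langle\tilde Bx,y\rangle=\mathfrak b(\bar x,\bar y)+\langle Jx,Jy\rangle/(2N).$$
Its Hermitian part is $I/2$, so it is normal. Its eigenvalues lie in the same sector and have modulus at least $1/2$.

*Step 2: replacing $B$ by $\tilde B$.* We have
$$|s\langle(B-\tilde B)x,y\rangle|\le C|s|(\|Jx\|\|y\|+\|x\|\|Jy\|)\le C\sqrt{|s|}\,\|x\|_s\|y\|_s.$$
For small $s_0$, the first inequality in (4) thus holds for $B$ as well. Let $w=(sB+H)^{-1}x^0$ and $\tilde w=(s\tilde B+H)^{-1}x^0$. Since $(sB+H)(w-\tilde w)=-s(B-\tilde B)\tilde w$,
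$$\|w-\tilde w\|_s\le C\sqrt{|s|}\,\|\tilde w\|_s\le C.$$
It remains to bound $\int_\Gamma\|J\tilde w\|^2d\varphi$.

*Step 3: interpolation.* For $0\le\operatorname{Re}\zeta\le b$, obtain $D_\zeta$ from $\tilde B$ by replacing each eigenvalue $\lambda$ with $|\lambda|e^{\mathrm i\zeta\arg\lambda}$. Then $D_1=\tilde B$, and (4) applies with $a=\frac12e^{-\gamma|\operatorname{Im}\zeta|}$. The function $\Psi_\zeta=J(sD_\zeta+H)^{-1}x^0$ is analytic in $\zeta$ with values in $L^2(\Gamma)$. Throughout the strip,
$$\|\Psi_\zeta\|_{L^2}^2\le Ca^{-2}\int_\Gamma\frac{d\varphi}{|s|}\le Ca^{-2}\log T.$$

When $\operatorname{Re}\zeta=0$, the operator $D=D_\zeta$ is positive definite. Let $h_j\ge0$ be the eigenvalues of $D^{-1/2}HD^{-1/2}$, and let $v_j$ be the coordinates of $D^{-1/2}x^0$ in an orthonormal eigenbasis. Then
$$\|\Psi_\zeta\|_{L^2}^2=\sum_j|v_j|^2\int_\Gamma\frac{h_j\,d\varphi}{|s+h_j|^2}\le C\sum_{j:h_j>0}|v_j|^2\int_{\mathbb R}\frac{h_j\,d\varphi}{\varphi^2+h_j^2}\le C/a.$$
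The three lines theorem, applied to $e^{\zeta^2}\Psi_\zeta$, gives $\|\Psi_1\|_{L^2}^2\le C(\log T)^{1/b}$. □

### 4.3 Proof of Theorem 2

Since $P_t\mathcal E=0$, we have $\rho_t=Q_t\rho_{t-1}-\hat P_t\mathcal E-(\hat P_t-P_t)\rho_{t-1}$. Hence $\mathbb E\rho_t=0$ and $\rho_t=-Z_t-F_t$, where
$$Z_t=\sum_{u\le t}Q_t\cdots Q_{u+1}\hat P_u\mathcal E,\qquad F_t=\sum_{u\le t}Q_t\cdots Q_{u+1}(\hat P_u-P_u)\rho_{u-1}.\tag{5}$$
All $2t$ summands are orthogonal in mean square. For different $u$, this follows from unbiasedness. For equal $u$, it holds because $\rho_{u-1}$ is centered and independent of $\hat P_u$.

Next, $\operatorname{Cov}\rho_{t+N}\succeq\operatorname{Cov}\rho_t$. To see this, let $\mathcal M$ be the product of the maps $I-\hat P_u$ for $N<u\le N+t$. Then $\rho_{t+N}=(\mathcal M\mathcal E-\mathcal E)+\mathcal M\rho_N$. The two terms are uncorrelated, and the first is distributed as $\rho_t$.

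Both errors injected at time $u$ in (5) lie in $U_u$, and their covariances do not decrease when $u$ increases by $N$. Within each residue class modulo $N$, bound these covariances by the one at the last time $u\le t$. Then apply Proposition 5 to the cyclic order ending in mode $u$, and apply Lemma 3 slice by slice. For $t\le NT$ this gives
$$\mathbb E\|Z_t\|^2\le\theta,\qquad\mathbb E\|F_t\|^2\le\theta\max_{u<t}\mathbb E\|\rho_u\|^2,\qquad\theta:=C\frac\mu K(\log T)^{\alpha+\eta}.$$
The hypothesis on $K$ ensures $\theta\le1/2$. By induction,
$$\mathbb E\|\rho_t\|^2\le2\theta,\qquad\mathbb E\|F_t\|^2\le2\theta^2.\tag{6}$$
Lemma 1 and Markov's inequality give the probability bound. □

## 5 A Lower Bound with the Same Exponent

**Theorem 6 (Lower bound).** *There are constants $c,C$, depending only on $N$, such that for every sufficiently large $T$ there is an instance of rank $R\le C\log^5T$ with the following properties.*

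1. *For small $\sigma$, the starting tensor $[\![A]\!]$ is the unique best approximation of $\mathcal Y$ of CP rank at most $R$.*
2. *For every $K\ge R$,*
$$\liminf_{\sigma\to0}\mathbb E\,e_T(\sigma)\ge\Delta_T\ge c\,\frac{\mu}{K+\mu}(\log T)^\alpha.$$
3. *If $\eta>0$, $T\ge T_0(N,\eta)$ and $K\ge\mu(\log T)^{\alpha+\eta}$, then*
$$\liminf_{\sigma\to0}\Pr\Big[e_T(\sigma)>c\,\frac\mu K(\log T)^\alpha\Big]\ge c.$$

With fixed $\epsilon,\delta$ and $K$ at the threshold (1), the expected excess loss on these instances is at least of order $(\log T)^\alpha/\log\log T$, which is unbounded.

The idea is to make Step 1 of Proposition 5 tight. A Cauchy matrix fills the sector found there, and its triangular factors grow polynomially. Subspaces with $d\asymp\log T$ time scales expose this growth one coordinate at a time. These subspaces are then built into a CP decomposition.

### 5.1 A Cauchy matrix

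**Lemma 7.** *Let $\mathbf C\in\mathbb R^{d\times d}$ have entries $\mathbf C_{ik}=\dfrac{\sin\pi\beta}{\pi(k-i+\beta)}$, and let $\mathbf C_j$ be its leading $j\times j$ block.*

*(a) For every unit $u\in\mathbb C^d$, the number $u^*\mathbf Cu$ has argument in $[-\gamma,\gamma]$ and real part in $[\cos\gamma,1]$.*

*(b) The last entry of $\mathbf C_j^{-1}(1,\dots,1)^{\mathrm T}$ is at least $j^\beta$.*

*(c) There are $V_1,\dots,V_N\in\mathbb R^{d\times d}$ with $\sum_nV_n=0$ and $\sum_{m\le n}V_n^{\mathrm T}V_m=\mathbf C$.*

*Proof.* Part (a) follows from
$$u^*\mathbf Cu=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm i\beta\varphi}\Big|\sum_k(-1)^ku_ke^{\mathrm ik\varphi}\Big|^2d\varphi.$$

For (b), expand in partial fractions:
$$\prod_{k\le j}\frac{k-t}{k+\beta-t}=1-\sum_{k\le j}\frac{w_k}{k+\beta-t}.$$
Setting $t=1,\dots,j$ shows that the required vector is $\pi w/\sin\pi\beta$. The residue at $t=j+\beta$ gives $w_j=\beta\prod_{m<j}(1+\beta/m)$. This is at least $\beta j^\beta$, because $1+\beta/m\ge(1+1/m)^\beta$.

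For (c), let $\mathbf C_+$ and $\mathbf C_-$ be the symmetric and skew parts of $\mathbf C$. By (a), there is a complex matrix $W$ with $W^*W=(4/N)(\mathbf C_++\mathrm i\cot\gamma\,\mathbf C_-)$. Put $z=e^{2\pi\mathrm i/N}$ and $V_n=\operatorname{Re}(z^nW)$, with real parts taken entrywise. We have
$$\sum_nz^n=\sum_nz^{2n}=0,\qquad\sum_{m\le n}z^m=\frac{z^n-1}{1-\bar z},\qquad1-\bar z=2e^{\mathrm i\gamma}\cos\gamma.$$
Therefore $\sum_nV_n=0$, and
$$\sum_{m\le n}V_n^{\mathrm T}V_m=\frac N2\operatorname{Re}\frac{W^*W}{1-\bar z}=\mathbf C_++\mathbf C_-.\qquad\square$$

### 5.2 Subspaces that retain an error

**Proposition 8.** *For large $T$ there are subspaces $U_1,\dots,U_N$ of an orthogonal sum $\mathcal H=\mathbb R\xi\oplus\mathbb R\xi'\oplus\mathcal H_0$, with $\xi,\xi'$ unit vectors and $\dim\mathcal H_0\le C\log T$, such that*
$$\sum_{k<T}\|M^k\xi\|^2\ge c(\log T)^\alpha.$$
*They have the form*
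$$U_1=\mathbb R(\xi+\xi')\oplus U_1',\qquad U_2\perp\xi,\qquad U_N=\mathbb R\xi\oplus U_N',\tag{7}$$
*where $U_1'$, $U_N'$ and $U_3,\dots,U_{N-1}$ lie in $\mathcal H_0$.*

The form (7) will allow $\xi$ to be represented by a rank-one tensor, along which the sampler makes a large error.

*Proof.* *Step 1: construction.* Put
$$d=\lfloor\tfrac14\log_2T\rfloor,\qquad y=d^{-1/2}(1,\dots,1)^{\mathrm T},\qquad\lambda_i=2^{i-2d}\quad(1\le i\le d).$$
A parameter $x$ consists of $x_1,\dots,x_N\in\mathbb R^d$ and three scalars $t_1,t_2,t_N$. Its block $n$ comprises the variables with subscript $n$. Define
$$J_0x=\Big(\sum_nx_n\Big)\oplus\big(t_1(\xi+\xi')+t_2\xi'+t_N\xi\big),$$
$$Vu=(V_1u,\dots,V_Nu;\ -y^{\mathrm T}u,\ y^{\mathrm T}u,\ y^{\mathrm T}u)\qquad(u\in\mathbb R^d).$$
Let $B_0$ be the block lower triangular part of $J_0^{\mathrm T}J_0$. Lemma 7(c) gives
$$J_0V=0,\qquad V^{\mathrm T}B_0V=\mathbf C+2yy^{\mathrm T}.\tag{8}$$

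It also gives $\sum_n\|V_nu\|^2=2u^{\mathrm T}\mathbf Cu$. By Lemma 7(a), $\|V\|\le C$, and $V$ has a left inverse $L$ of norm at most $C$ that reads only $x_1,\dots,x_N$. Let
$$J_1x=\big(\sqrt{\lambda_i}\,(Lx)_i\big)_{i\le d}\ \oplus\ \sqrt{\lambda_d}\,(x-VLx)^\flat,$$
where $\flat$ deletes the coordinates $t_1$ and $t_N$.

Set $Jx=J_0x\oplus J_1x$, and let $U_n$ be the image of block $n$. Since $J_1$ does not involve $t_1$ or $t_N$, (7) holds. Let $H,B$ be as in Lemma 4. Then
$$\langle Bx,x\rangle\ge\tfrac12\|x\|^2,\qquad\|B-B_0\|\le C2^{-d},\qquad\|B_0\|\le C.$$
Let $x^0$ have $t_N=1$ and all other entries zero. Then $Jx^0=\xi$, $Bx^0=x^0$ and $V^{\mathrm T}x^0=y$.

*Step 2: one time scale.* Fix $j\le d$, and let $x$ solve
$$Bx+\lambda_j^{-1}Hx=x^0.\tag{9}$$
Pairing with $x$ gives $\|x\|\le2$. Put $u=Lx$ and $a_j=\|Jx\|/\sqrt{\lambda_j}$. The definition of $J$ shows that
$$\sum_{i\ge j}u_i^2\le a_j^2,\qquad\sum_{i\le j}(\lambda_iu_i/\lambda_j)^2\le a_j^2,\qquad\|x-Vu\|\le Ca_j.\tag{10}$$
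In the last bound, $J_1$ controls every coordinate except $t_1$ and $t_N$. These two are controlled by $|t_1+t_2|\le\|J_0x\|$ and $|t_1+t_N|\le\|J_0x\|$.

Apply $V^{\mathrm T}$ to (9) and keep the first $j$ coordinates. Since $V^{\mathrm T}Hx=(\lambda_iu_i)_i$, Equations (8) and (10) give
$$\big\|(\mathbf C_j+2y_{\le j}y_{\le j}^{\mathrm T})u_{\le j}-y_{\le j}\big\|\le C(a_j+2^{-d}).$$
The matrix on the left has inverse of norm at most $1/\cos\gamma$. By the Sherman-Morrison formula,
$$(\mathbf C_j+2y_{\le j}y_{\le j}^{\mathrm T})^{-1}y_{\le j}=\frac{\mathbf C_j^{-1}y_{\le j}}{1+2y_{\le j}^{\mathrm T}\mathbf C_j^{-1}y_{\le j}}.$$
By Lemma 7, the denominator lies in $[1,C]$ and the last entry of the numerator is at least $j^\beta/\sqrt d$. Since $|u_j|\le a_j$, it follows for large $d$ that
$$a_j\ge c\,j^\beta/\sqrt d.\tag{11}$$

*Step 3: adding the scales.* Let $\phi_j(k)=\sqrt{\lambda_j}(1+\lambda_j)^{-k-1}$. By (2), $a_j=\|\sum_{k\ge0}\phi_j(k)M^k\xi\|$. As $T\ge2^{4d}$, the terms with $k\ge T$ contribute at most $\lambda_j^{-1/2}e^{-\lambda_jT/2}\le2^{-d}$. Moreover,
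$$\langle\phi_i,\phi_j\rangle=\frac{\sqrt{\lambda_i\lambda_j}}{\lambda_i+\lambda_j+\lambda_i\lambda_j}\le2^{-|i-j|/2},$$
so the Gram matrix of these sequences has norm at most $6$. With (11), this yields
$$6\sum_{k<T}\|M^k\xi\|^2\ge\sum_{j\le d}(a_j-2^{-d})^2\ge c\,d^{2\beta}=c\,d^\alpha.\qquad\square$$

### 5.3 Realization as a CP decomposition

**Lemma 9.** *Let $P_n^{\mathcal H}$ be the projectors of Proposition 8, and let $\kappa>0$. There are an instance of rank $R\le C\log^5T$ and a linear isometry $\Phi$ from $\mathcal H$ into its tensor space such that:*

*(a) $\|P_n\Phi-\Phi P_n^{\mathcal H}\|\le\kappa$ for every $n$.*

*(b) For small $\sigma$, $[\![A]\!]$ is the unique best approximation of $\mathcal Y$ of CP rank at most $R$.*

*(c) In a mode $N$ update, $\hat P\mathcal E=\chi\,\Phi\xi$, where $\chi$ is the average of $\nu$ independent uniform signs and $\nu-1\sim\mathrm{Binomial}(K-R,1/\mu)$.*

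*Proof.* In Steps 1 and 2, $U_n$ denotes the subspace of $\mathcal H$.

*Step 1: each projector acts on slices.* Let $p$ be the least odd integer above $\dim\mathcal H_0$. Give modes $1,2,N$ the index set $\mathbb Z_p\cup\{o\}$, and give every other mode the single index $o$. Call these the core indices. Let $h_1,h_2,\dots$ be an orthonormal basis of $\mathcal H_0$. Displaying only modes $1,2,N$, set
$$\Phi\xi=e_o\otimes e_o\otimes e_o,\qquad\Phi\xi'=\frac1{\sqrt p}\sum_{u\in\mathbb Z_p}e_o\otimes e_u\otimes e_u,$$
$$\Phi h_s=\frac1{\sqrt p}\sum_{u\in\mathbb Z_p}e_{u-s}\otimes e_u\otimes e_{u+s}.$$
No two of the index triples that occur agree in two positions. In particular, $\Phi$ is an isometry.

Let $W_n$ be the span of the mode $n$ slices of the tensors in $\Phi U_n$. We claim that, for $f\in U_n$ and $g\perp U_n$, every mode $n$ slice of $\Phi f$ is orthogonal to every mode $n$ slice of $\Phi g$. This is immediate when mode $n$ has a single index.

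For $n\in\{1,2,N\}$, slices at different indices have disjoint supports. Let $f_o$ be the projection of $f$ onto $\operatorname{span}(\xi,\xi')$ if $n=1$, and onto $\mathbb R\xi$ otherwise. The two slices at $o$ have inner product $\langle f_o,g\rangle$. The two slices at any $u\in\mathbb Z_p$ have inner product $\langle f-f_o,g\rangle/p$. Both vanish, since (7) gives $f_o\in U_n$.

Consequently, projecting every mode $n$ slice onto $W_n$ maps $\Phi h$ to $\Phi P_n^{\mathcal H}h$, for all $h\in\mathcal H$.

*Step 2: rank-one columns.* Fix $n$. Let $\Omega$ be the product of the core index sets of the other modes, and let $\Pi$ project $\mathbb R^\Omega$ onto $W_n$. Choose $m\in\{1,2,N\}\setminus\{n\}$. Add to mode $m$ one new index for each point of $\Omega$, and write $f'$ for the copy of $f\in\mathbb R^\Omega$ on these indices. Add one new index $*$ to each mode $l\ne n,m$.

Let $\Omega'$ be the set of positions in this enlarged box at which all indices are new. For $x\in\Omega$ and $\tau>0$, define
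$$z_x=\big(e_{x_m}+\tau((I-\Pi)e_x)'\big)\otimes\bigotimes_{l\ne n,m}(e_{x_l}+e_*).$$
This tensor equals $e_x$ on $\Omega$ and $\tau((I-\Pi)e_x)'$ on $\Omega'$.

Let group $n$ consist of the $z_x$ and the coordinate tensors of the enlarged box outside $\Omega\cup\Omega'$. These are $O(p^5)$ linearly independent rank-one tensors. Their span is the orthogonal sum of $W_n$, the space $\{f+\tau f':f\in\mathbb R^\Omega,\ f\perp W_n\}$, and the span of those coordinate tensors. The projection of any $f\in\mathbb R^\Omega$ onto this span is therefore $\Pi f+O(\|f\|/\tau)$.

Since $e_{(o,\dots,o)}\in W_N$, we may replace $z_{(o,\dots,o)}$ in group $N$ by $e_{(o,\dots,o)}$ without changing the span. Call this member special.

Carry out the construction for every $n$, with different new indices. Turn each member of group $n$ into a CP component by giving it, in mode $n$, the coordinate vector of a further index used by no other component. This defines factors with $R=O(p^5)$ columns.

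In the design $X_n$, a column from another group is supported on its own private index, so it is orthogonal to all other columns. Thus $X_n$ has full column rank, and (a) holds with error $\kappa/2$ once $\tau$ is large.

*Step 3: full rank and the residual.* Append to each factor the $R-1$ rows $\kappa'e_r^{\mathrm T}$, one for every component $r$ other than the special one. The factors now have full column rank. The designs already had full column rank, so (a) holds for small $\kappa'$ by continuity.

In modes 1 and 2, replace row $o$ by two equal rows, each scaled by $1/\sqrt2$. This embeds the tensor space isometrically and intertwines the projectors. Compose $\Phi$ with this embedding. Splitting other rows in the same way makes the mode sizes as large as desired.

Let $g=(1,-1)/\sqrt2$ on the two copies of $o$, and put
$$\mathcal E=g\otimes g\otimes e_o\otimes\dots\otimes e_o.$$
The vector $g$ is orthogonal to the columns of $A^{(1)}$ and of $A^{(2)}$. Hence $P_n\mathcal E=0$ for all $n$, and we have an instance.

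The mode 1 matricization of $[\![A]\!]$ has rank $R$. Its row and column spaces are orthogonal to those of the matricization of $\mathcal E$. When $\sigma$ is below its least nonzero singular value, it is the unique best rank $R$ approximation of the matricization of $\mathcal Y$, by the Eckart-Young theorem. This proves (b).

*Step 4: the sampling error.* Let $O$ be the four rows of $X_N$ whose indices are all copies of $o$. The special column is the normalized indicator of $O$, and every column is constant on $O$. The column space is thus the orthogonal sum of the span of this indicator and a space that vanishes on $O$. The same holds for the copies of $o$ in each factor $A^{(m)}$ with $m<N$.

Each of these sets of rows therefore has total leverage one. For either choice of $q$, it follows that $q$ is uniform on $O$ with $q(O)=1/\mu$. The set $S$ of Fact 1 contains exactly one row of $O$, chosen uniformly. So the sample contains $\nu$ independent uniform rows of $O$, with equal weights.

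The only nonzero mode $N$ slice of $\mathcal E$ is supported on $O$, where it takes each of the values $\pm1/2$ twice. Its sampled fit is the sample mean on $O$ and zero elsewhere. This proves (c). □

### 5.4 Proof of Theorem 6

Take the instance of Lemma 9, which gives part 1. Put $v_k=M^k\Phi\xi$. For sufficiently small $\kappa$, Lemma 9(a) and Proposition 8 give $\sum_{k<T}\|v_k\|^2\ge c(\log T)^\alpha$.

The mode $N$ updates contribute $Z'=\sum_{k<T}\chi_kv_k$ to $Z_{NT}$ in (5), where the $\chi_k$ are independent copies of $\chi$. By Jensen's inequality, $\mathbb E\chi^2=\mathbb E\nu^{-1}\ge\mu/(K+\mu)$. The orthogonality of the summands in (5) holds for every $K\ge R$, so
$$\Delta_T\ge m:=\mathbb E\|Z'\|^2\ge c\,\frac\mu{K+\mu}(\log T)^\alpha.$$
With Lemma 1, this proves part 2.

For part 3, we have $K\ge2\mu$ and
$$\mathbb E\chi^4\le3\,\mathbb E\nu^{-2}\le6\,\mathbb E\frac1{\nu(\nu+1)}\le\frac{6\mu^2}{(K-R)^2}\le C(\mathbb E\chi^2)^2.$$
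Expanding the fourth power gives $\mathbb E\|Z'\|^4\le Cm^2$. By the Paley-Zygmund inequality, $\|Z'\|^2\ge m/2$ with probability at least an absolute constant $c_0$. The vector $Z'$ is symmetric and independent of $Z_{NT}-Z'$. Hence $\|Z_{NT}\|^2\ge m/2$ with probability at least $c_0/2$.

Since $\log\mu=O(\log\log T)$, the bound (6) applies for large $T$, with $\eta/3$ in place of $\eta$. It gives
$$\frac{\mathbb E\|F_{NT}\|^2}m\le C\,\frac\mu K(\log T)^{\alpha+2\eta/3}\le C(\log T)^{-\eta/3}.$$
For $T\ge T_0(N,\eta)$, Markov's inequality gives $\|F_{NT}\|^2<m/8$ except with probability $c_0/4$. Thus $\|\rho_{NT}\|^2>m/8$ with probability at least $c_0/4$, and Lemma 1 completes the proof. □

## 6 Conclusion

This work determined the exponent with which unbiased sampling errors accumulate in cyclic CP-ALS, for runs started at a full-rank fixed point with vanishing residual. The per-update guarantee of CP-KRVS extends to $T$ sweeps at the price of a factor $(\log T)^{1-2/N+\eta}$ in the sample size. The exponent cannot be lowered, even from the global optimum, and exact leverage scores leave it unchanged.

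Three questions remain open. The first is whether $\eta$ can be removed from the upper bound. The second is whether the lower bound holds with constant probability at the sample size (1), where it is proved here only in expectation. The third is what happens at a fixed residual, since how small $\sigma$ must be here depends on the instance, $K$ and $T$.

## References

Anonymous. Scalable and accurate CP decomposition using Khatri-Rao volume sampling. Manuscript under review, n.d.

E. Asplund. A monotone convergence theorem for sequences of nonlinear mappings. *Proceedings of Symposia in Pure Mathematics*, 18, 1970.

C. Badea and D. Seifert. Ritt operators and convergence in the method of alternating projections. *Journal of Approximation Theory*, 205, 2016.

V. Bharadwaj, O. A. Malik, R. Murray, L. Grigori, A. Buluç, and J. Demmel. Fast exact leverage score sampling from Khatri-Rao products with applications to tensor decomposition. *NeurIPS*, 2023.

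P. A. Borodin and E. Kopecká. Alternating projections, remotest projections, and greedy approximation. *Journal of Approximation Theory*, 260, 2020.

A. Böttcher and B. Silbermann. *Introduction to Large Truncated Toeplitz Matrices*. Springer, 1999.

Y. Cao, S. Das, L. Oeding, and H.-W. van Wyk. Analysis of the stochastic alternating least squares method for the decomposition of random tensors. arXiv:2004.12530, 2020.

D. Cheng, R. Peng, Y. Liu, and I. Perros. SPALS: Fast alternating least squares via implicit leverage scores sampling. *NeurIPS*, 2016.

R. Cleve, D. Gottesman, and H.-K. Lo. How to share a quantum secret. *Physical Review Letters*, 83, 1999.

M. Dereziński, M. K. Warmuth, and D. Hsu. Leveraged volume sampling for linear regression. *NeurIPS*, 2018.

M. Dereziński, M. K. Warmuth, and D. Hsu. Unbiased estimators for random design regression. *Journal of Machine Learning Research*, 23(167), 2022.

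A. Gittens, K. Aggour, and B. Yener. Adaptive sketching for fast and convergent canonical polyadic decomposition. *ICML*, 2020.

T. Kato. Fractional powers of dissipative operators. *Journal of the Mathematical Society of Japan*, 13, 1961.

T. G. Kolda and B. W. Bader. Tensor decompositions and applications. *SIAM Review*, 51(3), 2009.

B. W. Larsen and T. G. Kolda. Practical leverage-based sampling for low-rank tensor decomposition. *SIAM Journal on Matrix Analysis and Applications*, 43(3), 2022.

N. Loizou and P. Richtárik. Convergence analysis of inexact randomized iterative methods. arXiv:1903.07971, 2019.

O. A. Malik. More efficient sampling for tensor decomposition with worst-case guarantees. *ICML*, 2022.

A. McIntosh. On the comparability of $A^{1/2}$ and $A^{*1/2}$. *Proceedings of the American Mathematical Society*, 32, 1972.

S. Reich and R. Zalas. Polynomial estimates for the method of cyclic projections in Hilbert spaces. arXiv:2205.13843, 2023.

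E. M. Stein. Interpolation of linear operators. *Transactions of the American Mathematical Society*, 83, 1956.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
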